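# Internal Stabilizability of Diffusively Coupled Multi-Agent Systems and the Case for Keeping Irregular Hours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear time-invariant (LTI) agents with common unstable dynamics cannot be internally stabilized by LTI diffusive coupling. We prove a converse. Consider proper, possibly infinite-dimensional, agents with coprime factorizations over $H_\infty$, and assume that either one agent is stable at high frequencies or no agent rolls off. Then stabilizing edge controllers exist on a connected graph if and only if the denominators of the agents satisfy two corona conditions, which do not involve the graph. Necessity requires only the factorizations and covers nonlinear time-varying controllers. Sufficiency is attained by linear time-varying controllers, whose construction uses the solution of the Kadison–Singer problem. Examples show that neither LTI nor periodic linear controllers suffice, and that the high-frequency assumption cannot be dropped.

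**Keywords:** multi-agent systems, decentralized control, infinite-dimensional systems, stability.

## 1. Introduction

Many multi-agent systems (MASs) are controlled through relative measurements alone. A controller placed on an edge of a graph reads the difference between the outputs of two agents and pushes them in opposite directions (Arcak, 2007). Such coupling is called *diffusive*. The consensus protocol is its best-known instance (Olfati-Saber et al., 2007).

Barkai, Mirkin, and Zelazo (2023) asked which agents can be internally stabilized by causal edge controllers. Their main theorem gives an obstruction: LTI controllers fail whenever all agents share an unstable pole together with an input or an output direction. They also outline extensions to instabilities not caused by poles and, for finite-dimensional agents, to time-varying controllers. For heterogeneous agents they do not determine whether other obstructions exist.

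### 1.1. Motivating example

Place the agents

$$
P_1=\Big(1+\frac1s\Big)^2\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
P_2=\frac1s\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad P_3=P_1^\top \tag{1}
$$

on the path $1-2-3$. Their poles at the origin have no common input direction and no common output direction, so the known obstruction is absent. Yet no LTI edge controllers stabilize this system, as shown in Section 4. The origin is a decentralized fixed mode in the sense of Wang and Davison (1973).

The two edges do share agent 2, so each can observe actions of the other. They can therefore use this agent as a noisy communication channel. The question is whether such channels always carry enough information to stabilize the network.

### 1.2. Contribution

We show that they do, for proper agents satisfying a high-frequency assumption. For these agents a uniform version of the known obstruction is the only one, on every connected graph. The agents may have infinitely many unstable poles, or instabilities that are not poles.

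The closest earlier results concern finite-dimensional plants. Anderson and Moore (1981) showed that periodic feedback removes the fixed modes of strongly connected plants. Khargonekar and Özgüler (1994) and Gong and Aldeen (1997) determined which modes can be removed in general. For time-delay plants, fixed-mode criteria are available for LTI controllers (Momeni et al., 2010). The periodic theory does not extend to our class: we exhibit stabilizable agents for which linear periodic edge controllers fail for every period. We are not aware of an earlier converse for this class.

Several ideas in the proofs are borrowed. Making a plant controllable and observable from one station is the strategy of Corfmat and Morse (1976) and Anderson and Moore (1981). Signalling through the plant goes back to Kobayashi et al. (1978). Our transmission times are selected by the theorem of Marcus, Spielman, and Srivastava (2015), in the manner of Bownik and Londner (2019). The counterexamples use a null set of the type constructed by Sawyer (1987) and the volume argument of data-rate theory (Tatikonda and Mitter, 2004).

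Section 2 states the problem and Section 3 solves it. Section 4 contains the counterexamples, and Section 5 concludes. Supporting lemmas are proved in two appendices.

#### Notation

We write $\mathbb C_0=\{s:\operatorname{Re}s>0\}$, $\mathbb 1$ for the vector of ones, and $A^*$ for the adjoint. Signals and systems are real. Thus $H_\infty$ consists of the bounded holomorphic functions on $\mathbb C_0$ with $G(\bar s)=\overline{G(s)}$. The spaces $L_2$ and $L_{2e}$ consist of square-integrable and locally square-integrable signals on $[0,\infty)$, extended by zero to $t<0$. Truncation to $(-\infty,t]$ is denoted by $\Pi_t$. A transfer function is *proper* if it is bounded on some right half-plane.

Throughout, $\kappa(s)=1/(s+1)$. For an integer $q\ge1$, $Q_q$ is the orthogonal projection onto signals that are constant on every interval $[k/q,(k+1)/q)$. Scalar operators act on vectors componentwise.

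## 2. Problem formulation

Let $\nu\ge2$ LTI agents $P_i$, with $m$ inputs and $p$ outputs each, occupy the nodes of a connected graph $\mathcal G$ with incidence matrix $E$. With $P=\operatorname{diag}\{P_i\}$ and $K_{\rm e}=\operatorname{diag}\{K_{{\rm e},j}\}$, the loop is

$$
y=d_y+P(u+d_u),\qquad u=(E\otimes I_m)K_{\rm e}(E^\top\otimes I_p)y. \tag{2}
$$

An edge controller is a causal map on $L_{2e}$, or an LTI system with transfer function in the quotient field of $H_\infty$. The standing assumption of Barkai et al. (2023) is:

- **A1:** $P_i=N_iM_i^{-1}=\tilde M_i^{-1}\tilde N_i$ with $X_iM_i+Y_iN_i=I$ and $\tilde M_i\tilde X_i+\tilde N_i\tilde Y_i=I$, all factors being in $H_\infty$.

The plant equation in (2) means $\tilde M_i(y_i-d_{y,i})=\tilde N_i(u_i+d_{u,i})$. Equivalently,

$$
u_i+d_{u,i}=M_i\xi_i,\qquad y_i-d_{y,i}=N_i\xi_i, \tag{3}
$$

where $\xi_i=X_i(u_i+d_{u,i})+Y_i(y_i-d_{y,i})$.

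The loop is *internally stable* if every $d=(d_y,d_u)\in L_2$ yields exactly one solution $(y,u)\in L_2$, this solution depends causally on $d$, and $\|(y,u)\|\le\gamma\|d\|+\beta$ for some constants $\gamma,\beta$. For LTI controllers this is the usual requirement that the closed-loop transfer function belong to $H_\infty$.

To construct controllers we need two more assumptions.

- **A2:** all $P_i$ are proper. We fix $\alpha>0$ such that they are bounded on $\operatorname{Re}s\ge\alpha$.
- **A3:** either (a) at least one $P_i$ is bounded on $\mathbb C_0$ outside a bounded set, or (b) no $P_i$ satisfies $P_i(\alpha+\mathrm i\omega)\to0$ as $\omega\to\infty$.

One agent is enough to secure A3(a), for instance a proper rational one or $1/\sqrt s$. Alternative (b) covers groups of neutral-type agents such as $1/(1-2\mathrm e^{-s})$ and $s/(s+1+s\mathrm e^{-s})$.

## 3. The main result

Consider the conditions

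$$
\inf_{s\in\mathbb C_0}\ \min_{|v|=1}\ \sum_{i=1}^\nu|M_i(s)^*v|>0, \tag{4a}
$$

$$
\inf_{s\in\mathbb C_0}\ \min_{|v|=1}\ \sum_{i=1}^\nu|\tilde M_i(s)v|>0. \tag{4b}
$$

The following theorem is proved in §3.1 and §3.2.

**Theorem 3.1.** *Let $\mathcal G$ be connected and let A1 hold.*

*i) If (4a) or (4b) fails, then no $K_{\rm e}$ internally stabilizes (2), even if it is nonlinear, time varying, and not block diagonal.*

*ii) If (4a), (4b), A2, and A3 hold, then (2) is internally stabilized by causal linear, in general time-varying, edge controllers. They can be taken to be zero outside any prescribed spanning tree.*

*In particular, under A1–A3, stabilizing edge controllers exist if and only if (4) holds.*

The theorem of Barkai et al. (2023) is the case of part i) in which the controllers are LTI and one of the sums in (4) vanishes at a point of $\bar{\mathbb C}_0$. The principal new statement is part ii).

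Assumption A3 is automatic if the numerators extend boundedly past the imaginary axis.

**Corollary 3.2.** *Let A1 and A2 hold, and let every $N_i$ extend to a bounded holomorphic function on $\operatorname{Re}s>-\epsilon$ for some $\epsilon>0$. Then stabilizing edge controllers exist if and only if (4) holds.*

*Proof.* If A3(b) fails, some $N_i=P_iM_i$ tends to zero along $\operatorname{Re}s=\alpha$. Montel's theorem, applied to the vertical translates of $N_i$, makes this convergence uniform in $0\le\operatorname{Re}s\le\alpha$. Hence $M_i^{-1}=(I-Y_iN_i)^{-1}X_i$ is bounded in this strip for large $|s|$. With A2, this gives A3(a). ∎

**Corollary 3.3.** *Proper real-rational agents admit stabilizing edge controllers if and only if no pole in $\bar{\mathbb C}_0$ has an input direction or an output direction common to all agents.*

*Proof.* Take rational factors. The denominators are nonsingular at infinity. By compactness, (4) fails exactly when one of its sums vanishes at some $\lambda\in\bar{\mathbb C}_0$. By Barkai et al. (2023, Prop. 4.1), this means a common pole direction. ∎

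Sufficiency in Corollary 3.3 can also be obtained from the finite-dimensional theory cited in §1.2.

### 3.1. Proof of Theorem 3.1, part i)

Suppose that (2) is internally stable. We use only two consequences of $\mathbb 1^\top E=0$: the controls sum to zero, and adding a common signal to all $y_i$ does not change them.

Summing (3) gives $\sum_iM_i\xi_i=\sum_id_{u,i}$ with $\xi_i\in L_2$. Thus $[M_1\ \cdots\ M_\nu]$ maps $L_2$ onto $L_2$, and its adjoint is bounded below. The adjoint of $M_i$ maps $\mathrm e^{-\bar st}v$ to $\mathrm e^{-\bar st}M_i(s)^*v$. This proves (4a).

Let $(y^0,u^0)$ be the response to $d=0$. For $w\in L_2$ put

$$
d_{y,i}=\tilde X_i\tilde M_iw,\qquad d_{u,i}=\tilde Y_i\tilde M_iw .
$$

Then $\tilde M_i(w-d_{y,i})=\tilde N_id_{u,i}$, so the response to this disturbance is $(y^0+\mathbb 1\otimes w,u^0)$. Causality and the gain bound give

$$
\|\Pi_tw\|\le c\sum_i\|\Pi_t\tilde M_iw\|+2\beta,
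$$

with $c$ independent of $t$ and $w$. Scaling $w$ removes $\beta$, and after doubling $c$ the inequality holds for complex $w$.

Take $w(t')=\mathrm e^{st'}v$ on $[0,t]$, with $s\in\mathbb C_0$ and $|v|=1$. Divide by $\|\Pi_tw\|$ and let $t\to\infty$. By (A.1) in Appendix A, we obtain $1\le c\sum_i|\tilde M_i(s)v|$. This proves (4b). ∎

### 3.2. Proof of Theorem 3.1, part ii)

Replace $\mathcal G$ by the prescribed spanning tree and call its edges *stations*.

For an integer $\Theta\ge1$, call the intervals $[k\Theta,(k+1)\Theta)$, $k\in\mathbb Z$, *frames*. Let $\mathcal C_\Theta$ be the Banach algebra of bounded operators on $L_2(\mathbb R)$ that are block lower triangular with respect to the frames. Let $\mathcal S_\Theta$ be its ideal of strictly lower triangular operators. We use the same symbols for matrices of such operators, all of which also act on $L_{2e}$. We have

$$
H_\infty\subset\mathcal C_1\subset\mathcal C_\Theta,\qquad \mathrm e^{-s}H_\infty\subset\mathcal S_1,\qquad \mathcal S_\Theta\subset\mathcal S_1 .
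$$

A product of $\Theta$ elements of $\mathcal S_1$ lies in $\mathcal S_\Theta$. Elements of $\mathcal S_1$ are *delayed*, meaning that the output up to time $k+1$ is determined by the input up to time $k$, for every integer $k$.

By (3), the open loop has the form

$$
M\xi=B\tilde u+d_1,\qquad \tilde y=C\xi+d_2, \tag{5}
$$

where $d_1,d_2$ are bounded linear functions of $d$ and

$$
M=\operatorname{diag}\{M_i\},\qquad B=E\otimes I_m,\qquad C=(E^\top\otimes I_p)\operatorname{diag}\{N_i\}.
$$

Every input and output of (5) belongs to a station. Two local operations preserve this form.

- *Feedback.* Replace $\tilde u$ by $F\tilde y+\tilde u$, where $F\in\mathcal S_1$ is block diagonal with respect to the stations. Then $M$ becomes $M-BFC$.
- *Extension.* Give one station an auxiliary system $D\eta=v$, with new input $v$ and new output $\eta$, where $D\in H_\infty$ is invertible modulo $\mathrm e^{-s}H_\infty$. Then $(M,B,C)$ becomes $(\operatorname{diag}\{M,D\},\operatorname{diag}\{B,I\},\operatorname{diag}\{C,I\})$.

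Suppose that after finitely many operations we close the loop by a block-diagonal delayed linear map, possibly zero. The systems $P$ and $D^{-1}$ are proper, so the equations can be solved one unit interval at a time. Hence each edge implements a causal linear controller, and (2) has a unique solution in $L_{2e}$, causal in $d$. By (3), it then remains only to bound $\|\xi\|$ by a multiple of $\|d\|$.

**Step 1: joint invertibility.** We claim that, over $H_\infty$,

$$
[M\ \ B]\ \text{is right invertible},\qquad \begin{bmatrix}M\\C\end{bmatrix}\ \text{is left invertible}. \tag{6}
$$

By (4) and Lemma A.1, there are $Z_i,\tilde Z_i\in H_\infty$ with $\sum M_iZ_i=I$ and $\sum\tilde Z_i\tilde M_i=I$.

Given $f=(f_i)$, set $\xi_i=Z_i\sum_jf_j$. The blocks of $f-M\xi$ sum to zero. Since the tree is connected, $f-M\xi=BB^+(f-M\xi)$, where $B^+$ is the pseudoinverse. This gives a right inverse.

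Next, $C\xi$ determines all differences $N_j\xi_j-N_i\xi_i$ through a constant matrix. We have

$$
N_j\xi_j=\sum_i\tilde Z_i\big(\tilde N_iM_i\xi_i+\tilde M_i(N_j\xi_j-N_i\xi_i)\big),\qquad \xi_j=X_jM_j\xi_j+Y_jN_j\xi_j .
$$

These formulas recover $\xi$ from $(M\xi,C\xi)$ and prove (6).

By A2, $M_i^{-1}=X_i+Y_iP_i$ is proper. Lemma A.1, applied to $\det M$ and $\mathrm e^{-s}$, shows that $M$ is invertible modulo $\mathrm e^{-s}H_\infty$. This property and (6) are preserved by extensions and by feedback with $F\in\mathrm e^{-s}H_\infty$.

**Step 2: LTI preparation.** We use Lemma A.2 with $\mathcal C=H_\infty$ and $\mathcal S=\mathrm e^{-s}H_\infty$. The matrix (A.3) it produces is the result of one extension and one feedback at a single station. If $\nu=2$, there is only one station, and the lemma with $\mathcal I=\{0\}$ makes $M$ invertible. This finishes the proof in that case, so let $\nu\ge3$.

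*Case (a): A3(a) holds for agent $r$.* Put $\mathcal I=\kappa H_\infty$. Since $M_r^{-1}$ is bounded for large $|s|$, Lemma A.1 shows that $M_r$ is invertible modulo $\mathcal I$.

Grow the tree from $r$, one edge at a time. Suppose that the diagonal block $M'$ of $M$ belonging to the agents already attached, with their auxiliary variables, is invertible modulo $\mathcal I$. The edge attaching the next agent $i$ acts on the triple

$$
\begin{bmatrix}M'&0\\0&M_i\end{bmatrix},\qquad \begin{bmatrix}B'\\ \pm I\end{bmatrix},\qquad \begin{bmatrix}C'&\pm N_i\end{bmatrix}.
$$

Because $M_i$ and $N_i$ are coprime, this triple satisfies (6) modulo $\mathcal I$. Lemma A.2 makes the enlarged block invertible modulo $\mathcal I$. After the last edge, the whole of $M$ is invertible modulo $\kappa H_\infty$.

If some agent is stable, start from it with $\mathcal I=\{0\}$. The final $M$ is then invertible, and the proof is finished. We may therefore assume that all agents are nonzero.

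*Case (b): A3(b) holds.* We leave (5) unchanged.

In both cases, let $(M,B,C)$ denote the resulting triple and put

$$
\delta=\det M,\qquad A=\delta M^{-1}\in H_\infty,\qquad H=\delta CAB\in H_\infty .
$$

Call an entry of $H$ *usable* if it is nonzero in case (a), and if it does not tend to zero along $\operatorname{Re}s=\alpha$ in case (b). A usable entry defines an arc from the station of its input to the station of its output.

*This digraph is strongly connected.* Before any operation, the transfer function between two distinct edges sharing agent $i$ is $\pm P_i$. This settles case (b), because $|\delta|$ is bounded below on $\operatorname{Re}s=\alpha$.

In case (a), strong connectivity means that $C_{\mathcal J^c}M^{-1}B_{\mathcal J}\ne0$ for every nonempty proper set $\mathcal J$ of stations. This holds initially, and extensions do not affect it. It is equivalent to the normal rank of
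$\begin{bmatrix}M&B_{\mathcal J}\\C_{\mathcal J^c}&0\end{bmatrix}$
exceeding the size of $M$. Block-diagonal LTI feedback acts on this matrix by elementary row and column operations, so it preserves the property too.

Finally, we choose a projection $Q$ with the following property. For every $\Theta$, with $\tau=\mathrm e^{-s\Theta}$, there are scalar operators $x_1,x_2,z_1,z_2\in\mathcal C_\Theta$ such that

$$
x_1\delta+z_1Q\tau=1,\qquad \delta x_2+\tau Qz_2=1. \tag{7}
$$

The functions $\delta$ and $\tau$ are coprime in $H_\infty$, so in case (b) we take $Q=1$.

In case (a), write $x\delta+z\kappa=1$ and take $Q=Q_q$ with $q>\|z\|_\infty$. By (A.2), the operator $x\delta+z\kappa Q=1-z\kappa(1-Q)$ is invertible in $\mathcal C_\Theta$. Hence $1=x'\delta+z'Q$, and so $\tau=x'\tau\delta+z'Q\tau$. Substituting this into a Bézout identity for $\delta$ and $\tau$ gives the first equality in (7). The second follows in the same way from $\delta x+Q\kappa z=1-(1-Q)\kappa z$.

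**Step 3: a relay network.** The following lemma, proved in Appendix B, lets several transmissions share the plant.

**Lemma 3.4.** *Let $H_{jl}\in H_\infty$, $1\le j,l\le L$, be scalar. Assume either (a) $Q=Q_q$ and all $H_{jj}$ are nonzero, or (b) $Q=1$ and no $H_{jj}$ tends to zero along $\operatorname{Re}s=\alpha$. For every $\epsilon>0$ there is an integer $\vartheta$ with the following property. Put $\Theta=L\vartheta$ and divide each frame into $L$ consecutive slots of length $\vartheta$. Then there are $U_j=U_jQ$ and $V_j=QV_j$ in $\mathcal C_\Theta$ such that:*

1. *$U_j$ maps signals supported in a frame to signals vanishing before slot $j$ of that frame;*
2. *the output of $V_j$ on a frame depends only on its input up to the end of slot $j$ of that frame;*
3. *$\|V_jH_{jj}U_j-Q\|\le\epsilon$, and $\|V_jH_{jl}U_l\|\le\epsilon$ for $j\ne l$.*

Choose one station as the *hub*. For each scalar output of (5), choose an *inbound* walk of positive length from its station to the hub. For each scalar input, choose an *outbound* walk of positive length from the hub to its station.

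List the arcs of all these walks as hops $1,\dots,L$, walk after walk and in order along each walk. Repeated arcs count as separate hops. Let $H_{jl}$ be the entry of $H$ from the input of hop $l$ to the output of hop $j$, and apply Lemma 3.4.

Let the $j$th column of $U$ contain $U_j$ at the input of hop $j$ and zeros elsewhere. Let the $j$th row of $V$ contain $V_j$ at the output of hop $j$ and zeros elsewhere. Then $\Gamma=VHU$ satisfies $\|\Gamma-Q\|\le L\epsilon$.

Let $S$ be the $L\times L$ matrix with $S_{j+1,j}=1$ if hops $j$ and $j+1$ belong to the same walk, and with all other entries zero. Define the relay

$$
R=USV .
$$

It is block diagonal, because consecutive hops meet at a station. It belongs to $\mathcal S_1$. Indeed, the contribution of each frame to $U_{j+1}V_j$ reads only before the integer time separating slots $j$ and $j+1$, and writes only after it.

For small $\epsilon$, the operator $I-\Gamma S$ is invertible in $\mathcal C_\Theta$, since $\|(I-QS)^{-1}\|\le L$. Hence $I-HR$ and $I-RH$ are invertible as well. With $H'=(I-HR)^{-1}H$,

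$$
VH'U=(I-\Gamma S)^{-1}\Gamma=Q(I-S)^{-1}+O(\epsilon),
$$

where the implied constant depends only on $L$. The entry of $(I-S)^{-1}$ from the first hop of a walk to the last hop of a walk is $1$ if the two walks coincide and $0$ otherwise.

Let $U_{\rm in}$ collect the columns of $U$ for the first hops of the inbound walks, and $V_{\rm in}$ the rows of $V$ for their last hops. Order both as the outputs of (5). Define $U_{\rm out}$ and $V_{\rm out}$ likewise, ordered as the inputs. Fix $\epsilon$, and with it $\Theta$, so that

$$
\|V_{\rm in}H'U_{\rm in}-Q\|\le\tfrac12,\qquad \|V_{\rm out}H'U_{\rm out}-Q\|\le\tfrac12 . \tag{8}
$$

The matrices $U_{\rm in}$ and $V_{\rm out}$ are block diagonal. The matrix $V_{\rm in}$ reads only outputs of the hub, and $U_{\rm out}$ drives only inputs of the hub.

**Step 4: reduction to the hub.** For a small $\rho>0$, apply the block-diagonal feedback

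$$
F=\delta R\delta+\rho\,\delta U_{\rm in}\tau+\rho\,\tau V_{\rm out}\delta\in\mathcal S_1 .
$$

Put $M_F=M-BFC$, and let $B_0,C_0$ be the parts of $B,C$ belonging to the hub. We show that $(M_F,B_0,C_0)$ satisfies (6) over $\mathcal C_\Theta$.

Since $\delta C=CAM$ and $B\delta=MAB$,

$$
M_R:=M-B\delta R\delta C=(I-B\delta RCA)M=M(I-ABR\delta C). \tag{9}
$$

Both factors in parentheses are invertible, because $I-RH$ and $I-HR$ are. Set $A_{\rm l}=A(I-B\delta RCA)^{-1}$ and $A_{\rm r}=(I-ABR\delta C)^{-1}A$. Then

$$
A_{\rm l}M_R=M_RA_{\rm r}=\delta I,\qquad CA_{\rm l}B\delta=\delta CA_{\rm r}B=H'. \tag{10}
$$

Define $Z_{\rm l}=I-\rho B\tau V_{\rm out}CA_{\rm l}$ and $Z_{\rm r}=I-\rho A_{\rm r}BU_{\rm in}\tau C$. These are invertible for small $\rho$, and (10) gives

$$
M_F=Z_{\rm l}M_R-\rho B\delta U_{\rm in}\tau C=M_RZ_{\rm r}-\rho B\tau V_{\rm out}\delta C. \tag{11}
$$

Consequently,

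$$
\begin{aligned}
V_{\rm in}CA_{\rm l}Z_{\rm l}^{-1}M_F&=V_{\rm in}\delta C-\rho W_{\rm l}\tau C,& W_{\rm l}&:=V_{\rm in}CA_{\rm l}Z_{\rm l}^{-1}B\delta U_{\rm in},\\
M_FZ_{\rm r}^{-1}A_{\rm r}BU_{\rm out}&=B\delta U_{\rm out}-\rho B\tau W_{\rm r},& W_{\rm r}&:=V_{\rm out}\delta CZ_{\rm r}^{-1}A_{\rm r}BU_{\rm out}.
\end{aligned} \tag{12}
$$

By (8) and (10), we can fix $\rho>0$ so that $\|W-Q\|<1$ for both $W=W_{\rm l}$ and $W=W_{\rm r}$. Then $I-Q+W$ is invertible in $\mathcal C_\Theta$. Since $W=QWQ$,

$$
Q=(I-Q+W)^{-1}W=W(I-Q+W)^{-1}. \tag{13}
$$

Call a matrix *available* if it equals $XM_F+YC_0$ with $X,Y\in\mathcal C_\Theta$. The following matrices are available, in turn:

- $V_{\rm in}\delta C$, because $V_{\rm in}$ reads only the hub;
- $Q\tau C$, by (12) and (13);
- $M_R$, by (11) and $U_{\rm in}=U_{\rm in}Q$;
- $M$, by (9), and hence $\delta C=CAM$;
- $C$, by (7);
- $I$, by (6).

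Likewise, $B\delta U_{\rm out}$ has the form $M_FX+B_0Y$. The second halves of the same identities show that $B\tau Q$, $M_R$, $M$, $B\delta$, $B$, and $I$ have this form, in that order. This proves the claim.

**Step 5: closing the loop.** The matrix $M_F$ equals $M$ modulo $\mathcal S_1$. It is therefore invertible modulo $\mathcal S_1$ and, by a finite Neumann series, modulo $\mathcal S_\Theta$. Apply Lemma A.2 to $(M_F,B_0,C_0)$ with $\mathcal C=\mathcal C_\Theta$, $\mathcal S=\mathcal S_\Theta$, and $\mathcal I=\{0\}$. Close the loop at the hub by

$$
D\eta=Y\tilde y_0,\qquad \tilde u_0=-\tilde Y\eta,
$$

and set the remaining inputs to zero.

The operator $D$ is invertible on $L_{2e}$ by forward substitution over frames. Since $Y,\tilde Y\in\mathcal S_\Theta$, the map $\tilde y_0\mapsto\tilde u_0$ is delayed. The closed loop satisfies

$$
\begin{bmatrix}M_F&B_0\tilde Y\\-YC_0&D\end{bmatrix}\begin{bmatrix}\xi\\\eta\end{bmatrix}=\begin{bmatrix}d_1+BFd_2\\Yd_{2,0}\end{bmatrix},
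$$

where $d_{2,0}$ is the hub part of $d_2$. The matrix on the left is invertible in $\mathcal C_\Theta$. Hence $\|\xi\|\le c\|d\|$. ∎

### 3.3. Generalizations

*Disconnected graphs.* With block-diagonal $K_{\rm e}$ the loop splits into its connected components, and Theorem 3.1 applies to each. For an isolated node, (4) says that its agent is stable.

*Other decentralized plants.* Steps 3–5 do not use the incidence structure. Consider any plant (5) over $H_\infty$ that satisfies (6), is strongly connected through nonzero transfer functions, and has $M^{-1}$ bounded for large $|s|$. Then (7) holds as in case (a), and the same steps give stabilizing decentralized linear controllers. This extends the stabilization result of Anderson and Moore (1981) to such plants, with aperiodic controllers allowed.

## 4. Limits of the main result

**Proposition 4.1.** *On the path $1-2-3$, each of the following occurs for some $2\times2$ agents satisfying A1, A2, and (4).*

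*i) The agents are real rational, and no LTI edge controllers internally stabilize (2).*

*ii) A3 holds, and no causal linear edge controllers with a common period internally stabilize (2).*

*iii) A3 fails, and no causal edge controllers, linear or not, internally stabilize (2).*

By Theorem 3.1, the systems in i) and ii) are stabilizable.

### 4.1. A common template

All three examples have the form

$$
P_1=\frac n{gf}\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad P_2=\frac{nk}f\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad P_3=P_1^\top,
$$

where $n,k,f,g\in H_\infty$, the pairs $(n,gf)$ and $(nk,f)$ are coprime, and $1/f$ and $1/g$ are proper. We can take $M_1=\tilde M_3=\operatorname{diag}\{1,gf\}$ and $M_3=\tilde M_1=\operatorname{diag}\{gf,1\}$. Thus A1, A2, and (4) hold.

Write $u_1=-a$, $u_2=a+b$, and $u_3=-b$, where $a$ and $b$ are the outputs of the two edge controllers. We use only two scalar disturbances: $d$ at the first input of agent 2, and $d'$ at the second input of agent 1. Put

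$$
G=gk,\qquad v=a_1+b_1+d,\qquad w=Gv-d' .
$$

The only nonzero measurement of the first edge is

$$
\frac n{gf}\,(a_2+w). \tag{14}
$$

By (3), $v=f\zeta_2$ and $-b_1=gf\zeta_3$, where $\zeta_i$ is the first component of $\xi_i$. In a stable loop, therefore, $\zeta=\zeta_2+g\zeta_3$ satisfies

$$
a_1+d=f\zeta,\qquad \|(v,a,\zeta)\|\le\gamma(\|d\|+\|d'\|)+\beta \tag{15}
$$

for suitable $\gamma,\beta$.

When $n=\mathrm e^{-s}$, the loop is uniquely solvable in $L_{2e}$ by steps, and $v$ up to time $t+1$ depends on $d'$ only up to time $t$. By (14), we then also have $a_1=\mathcal L(w)$ for a causal map $\mathcal L$ determined by the first edge controller.

For linear stabilizing controllers, write $a_1=A_1d+A_2d'$ and $v=B_1d+B_2d'$. By (15), $1+A_1=fZ$ with $Z$ bounded.

### 4.2. Proof of Proposition 4.1

**i)** Take $n=1$, $k=\kappa$, and $f=g=s/(s+1)$, which gives (1). Suppose that LTI controllers stabilize the loop. Both $a_1$ and $w$ are then LTI multiples of the scalar signal (14), so

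$$
A_1(GB_2-1)=A_2GB_1 .
$$

As $s\to0$ in $\mathbb C_0$, we have $G(s)\to0$ and hence $A_1(s)\to0$. But $1+A_1=fZ$ forces $A_1(s)\to-1$, a contradiction.

**ii)** We first construct a null set containing a two-sided arithmetic progression of every step $\varpi>0$. Expand

$$
\varpi=\lfloor\varpi\rfloor+\sum_{j\ge2}t_j/j!,\qquad t_j\in\{0,\dots,j-1\}.
$$

Fix integers $l_j$ with $|l_j|\le\sqrt j$, among which every integer occurs infinitely often. Put $\omega(\varpi)=-\sum_jl_jt_j/j!$, so that $|\omega(\varpi)|<3$.

Fix $l\in\mathbb Z$ and $\lfloor\varpi\rfloor$. Whenever $l_J=l$, the number

$$
\omega(\varpi)+l\varpi=l\lfloor\varpi\rfloor+\sum_j(l-l_j)t_j/j!
$$

lies in one of $(J-1)!$ intervals of length $O(\sqrt J/J!)$. Their total length tends to zero. Hence $\mathcal Z=\{\omega(\varpi)+l\varpi:\varpi>0,\ l\in\mathbb Z\}$ is a null set.

Choose symmetric open sets containing $\mathcal Z$, of measures at most $2^{-j}$, and let $\chi\in L_1(\mathbb R)$ be the sum of their indicators. Let $g$ be outer with $|g(\mathrm i\omega)|=\mathrm e^{-\chi(\omega)}$. Let $f$ be outer with the same modulus for $|\omega|\le3$ and modulus one elsewhere.

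By the Poisson formula, $1/g$ is proper and $1/f$ is bounded for $|s|\ge4$. Moreover, $g(\sigma+\mathrm i\omega)\to0$ as $\sigma\downarrow0$ for every $\omega\in\mathcal Z$, and the same holds for $f$ if also $|\omega|<3$. Take $n=\mathrm e^{-s}$ and $k=\kappa$. The required pairs are coprime by Lemma A.1, and $P_2$ satisfies A3(a).

Suppose that linear controllers of period $T$ stabilize the loop. Then $A_1=\mathcal LGB_1$ and $A_2=-\mathcal L(1-GB_2)$. Since $B_2$ contains a unit delay, $1-GB_2$ is invertible on $L_{2e}$, and

$$
A_1=-A_2(1-GB_2)^{-1}GB_1 . \tag{16}
$$

A bounded causal $T$-periodic operator $X$ is block Toeplitz, with blocks $X_0,X_1,\dots$ acting on $L_2[0,T]$. Its symbol $\hat X(z)=\sum_jX_jz^j$ is holomorphic and bounded by $\|X\|$ in the unit disc.

Put $\varpi=2\pi/T$ and $z=\mathrm e^{-sT}$. If $X$ is LTI, then $\hat X(z)$ is diagonal in the basis $\{\mathrm e^{(s+\mathrm il\varpi)t}\}_{l\in\mathbb Z}$, with eigenvalues $X(s+\mathrm il\varpi)$. This basis has condition number at most $\mathrm e^{T\operatorname{Re}s}$. In particular, $\hat G(z)$ is compact, because $G=g\kappa$.

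The operator $\hat G(0)\hat B_2(0)$ is nilpotent, so (16) holds for the symbols near $z=0$. By the analytic Fredholm theorem, $1-\hat G\hat B_2$ is invertible outside a discrete subset of the disc. The identity therefore holds wherever this inverse exists.

Now take $s=\sigma+\mathrm i\omega(\varpi)$ and let $\sigma\downarrow0$. Every eigenvalue of $\hat G(z)$ tends to zero, and the factor $\kappa$ makes the convergence uniform in $l$. Thus $\|\hat G(z)\|\to0$, and (16) gives $\|\hat A_1(z)\|\to0$. Since $1+\hat A_1=\hat f\hat Z$, the operators $\hat f(z)$ have uniformly bounded right inverses for small $\sigma$. This is impossible, because $\hat f(z)^*$ has the eigenvalue $\overline{f(s)}\to0$.

**iii)** Let $\lambda_j=1/j+\mathrm ij$ and take

$$
f(s)=\prod_{j\ge1}\frac{(s-\lambda_j)(s-\bar\lambda_j)}{(s+\lambda_j)(s+\bar\lambda_j)},\qquad k=1-f,\qquad n=\mathrm e^{-s}.
$$

The Blaschke product $f$ satisfies

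$$
|1-f(s)|\le\sum_j\frac2j\Big(\frac1{|s+\lambda_j|}+\frac1{|s+\bar\lambda_j|}\Big).
$$

By the Cauchy–Schwarz inequality, this series converges uniformly on $\operatorname{Re}s\ge1$. So $k(s)\to0$ as $|s|\to\infty$ there, and $1/f$ is proper.

On the imaginary axis $|k|^2=2\operatorname{Re}k$. Hence the Poisson integral of $|k|^2$ at $1+\mathrm i\omega$ tends to zero as $\omega\to\infty$, and

$$
0<\epsilon_j:=\int_j^{j+1}|k(\mathrm i\omega)|\,\mathrm d\omega\to0 .
$$

Let $g$ be outer with $|g(\mathrm i\omega)|=\min\{1,\epsilon_j/|k(\mathrm i\omega)|\}$ for $j\le|\omega|<j+1$, $j\ge0$. The integral of $-\log|g|$ over each $[j,j+1]$ is at most one, so $g$ exists and $1/g$ is proper. The required pairs are coprime by Lemma A.1.

By construction, $G(\mathrm i\omega)\to0$ as $|\omega|\to\infty$. Thus $G$ is the norm limit of $G\cdot N/(s+N)\in\kappa H_\infty$ as $N\to\infty$. By (A.2) and $\|(1-\mathrm e^{-s/q})\kappa\|\le1/q$, the causal operators $G_q=\mathrm e^{-s/q}Q_qG$ converge to $G$ in norm.

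Suppose that the loop is stable, and fix $q$ with $\gamma\|G-G_q\|\le1/2$. Given an integer $T\ge1$ and $d$ with $\|d\|\le1$, choose

$$
d'=\Pi_T(Gv-w^\circ),
$$

where $w^\circ$ is $G_qv$ rounded to the nearest multiple of $T^{-1/2}$. The unit delay from $d'$ to $v$ makes this a well-defined recursion. It gives $\|d'\|\le\|G-G_q\|\|v\|+1$. By (15), the norms of $v$, $a$, and $w$ are bounded by a constant $c$ independent of $T$ and $d$.

On $[0,T]$, the signal $w=w^\circ$ is a step function with $qT$ values $z_iT^{-1/2}$, where $z_i\in\mathbb Z$ and $\sum z_i^2\le c^2qT$. The number of such functions is at most

$$
\mathrm e^{c^2qT}\Big(\sum_{z\in\mathbb Z}\mathrm e^{-z^2}\Big)^{qT}=:\mathrm e^{c_1T}.
$$

Since $a_1=\mathcal L(w)$, there are at most $\mathrm e^{c_1T}$ possibilities for $\Pi_Ta_1$.

By (15), the Laplace transform of $a_1+d$ vanishes at every $\lambda_j$. Therefore

$$
\Big|\int_0^\infty\mathrm e^{-\lambda_jt}d(t)\,\mathrm dt+\int_0^T\mathrm e^{-\lambda_jt}a_1(t)\,\mathrm dt\Big|\le c\sqrt{j/2}\;\mathrm e^{-T/j}.
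$$

For any $J$, the map sending a real $d$ to the values of its Laplace transform at $\lambda_1,\dots,\lambda_J$ is onto $\mathbb C^J$, because these points and their conjugates are distinct. The image of the unit ball thus has positive volume. We have covered it by polydiscs of total volume at most

$$
c_J\exp\Big(c_1T-2T\sum_{j\le J}1/j\Big).
$$

Choose $J$ with $2\sum_{j\le J}1/j>c_1$ and let $T\to\infty$ to obtain a contradiction. By Theorem 3.1, A3 must fail for these agents. ∎

## 5. Concluding remarks

Under A1–A3, the uniform absence of common unstable dynamics is necessary and sufficient for internal stabilizability by diffusive coupling. The graph matters only through its connectedness. Reaching this limit with linear controllers may require time variation that is not periodic.

Two questions remain. Our construction proves existence but gives no useful bound on the closed-loop gain. We also have no exact criterion when A3 fails. Proposition 4.1 iii) suggests that such a criterion must weigh the instability of the agents against the information rate they can carry.

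## Appendix A. Factorizations and elementary estimates

**Lemma A.1** (matrix corona theorem; Fuhrmann, 1968). *A matrix $G$ over $H_\infty$ has a left inverse over $H_\infty$ if and only if $\inf_{s\in\mathbb C_0}\min_{|v|=1}|G(s)v|>0$.*

Transposition gives the version for right inverses. A complex inverse $X$ is made real by averaging $X(s)$ and $\overline{X(\bar s)}$.

For $G\in H_\infty$, $s\in\mathbb C_0$, and $e_s(t)=\mathrm e^{st}$ on $t\ge0$,

$$
\|G(e_sv)-e_sG(s)v\|\le\|G\|_\infty|v|/\sqrt{2\operatorname{Re}s}. \tag{A.1}
$$

Indeed, the difference is minus the response on $t\ge0$ to the input $\mathrm e^{st}v$ supported on $t<0$.

The Poincaré inequality gives $\|x-Q_qx\|\le\|\dot x\|/q$. Applying it to the outputs of $\kappa$ and $\kappa^*$ on $L_2(\mathbb R)$ yields

$$
\|(1-Q_q)\kappa\|\le1/q,\qquad \|\kappa(1-Q_q)\|\le1/q. \tag{A.2}
$$

The next lemma is an algebraic form of observer-based stabilization.

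**Lemma A.2.** *Let $\mathcal S$ and $\mathcal I$ be two-sided ideals of a unital ring $\mathcal C$. Let matrices $M,B,C$ over $\mathcal C$ satisfy (6) modulo $\mathcal I$, and let $M$ be invertible modulo $\mathcal S$. Then there are $Y,\tilde Y$ over $\mathcal S$ and a matrix $D$, invertible modulo $\mathcal S$, such that*

$$
\begin{bmatrix}M&B\tilde Y\\-YC&D\end{bmatrix} \tag{A.3}
$$

*is invertible modulo $\mathcal I$.*

*Proof.* Write $\equiv$ for equality modulo $\mathcal I$. Let $X_0M+Y_0C\equiv I$ and $M\tilde X_0+B\tilde Y_0\equiv I$. Choose $M'$ such that $J=I-M'M$ and $\tilde J=I-MM'$ have entries in $\mathcal S$. Put

$$
X=M'+JX_0,\qquad Y=JY_0,\qquad \tilde X=M'+\tilde X_0\tilde J,\qquad \tilde Y=\tilde Y_0\tilde J .
$$

Then $XM+YC\equiv I$ and $M\tilde X+B\tilde Y\equiv I$. The matrix $D=\tilde X+XB\tilde Y$ equals $M'$ modulo $\mathcal S$. Modulo $\mathcal I$, the matrix (A.3) equals

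$$
\begin{bmatrix}I&0\\X&I\end{bmatrix}\begin{bmatrix}M&I\\-I&0\end{bmatrix}\begin{bmatrix}I&-\tilde X\\0&I\end{bmatrix},
$$

and each factor is invertible. ∎

## Appendix B. Paving and the proof of Lemma 3.4

We use the following result of Marcus et al. (2015, Thm. 1.4). Let $v_k$ be finitely many independent, finitely supported random vectors in $\mathbb C^n$ with $\sum\mathbb Ev_kv_k^*=I$ and $\mathbb E|v_k|^2\le\epsilon$. Then $\|\sum v_kv_k^*\|\le(1+\sqrt\epsilon)^2$ with positive probability.

The next lemma is a selector form of paving, of the kind introduced by Bownik and Londner (2019). We include its derivation for completeness.

**Lemma B.1.** *For every $\epsilon>0$ there is an integer $r$ with the following property. Let $T$ be a bounded matrix on $\ell_2(\mathbb Z)$ with zero diagonal, and let disjoint groups of $r$ indices be given. One index can be selected from each group so that the resulting principal submatrix $T_\Lambda$ satisfies $\|T_\Lambda\|\le\epsilon\|T\|$.*

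*Proof.* Normalize $\|T\|\le1$. First let $T$ be Hermitian and consider finitely many groups of size $r_0$. On their union, $I+T$ is the Gram matrix of unit vectors $x_i$ with $\sum x_ix_i^*\le2I$.

Let $v_k=\sqrt{r_0/2}\,x_i$, with $i$ drawn uniformly from group $k$. Then $\sum\mathbb Ev_kv_k^*\le I$. Add deterministic vectors of squared norm at most $r_0/2$ to obtain equality. The quoted theorem gives a selection with

$$
T_\Lambda\le\epsilon_0I,\qquad \epsilon_0=(1+\sqrt{2/r_0})^2-1 .
$$

A diagonal argument extends this to countably many groups.

For general $T$, take $r=r_0^4$. Apply this conclusion successively to the four matrices $\pm(T+T^*)/2$ and $\pm(T-T^*)/(2\mathrm i)$. Each time, split the surviving indices of every group into subgroups of size $r_0$. One index per group survives, and $\|T_\Lambda\|\le2\epsilon_0$. This is at most $\epsilon$ for large $r_0$. ∎

**Proof of Lemma 3.4, case (a).** Put $c=1/(2L)$, and take $r$ from Lemma B.1 for the tolerance $\epsilon c/2$. Let $h=1/(2rqL)$ and $\varphi=h^{-1/2}1_{[0,h)}$.

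We first separate the hops in frequency. Equip $\mathbb R$ with the probability measure $|\hat\varphi(\omega)|^2\mathrm d\omega/2\pi$, where $\hat\varphi$ is the Fourier transform. Each $H_{jj}$ is nonzero almost everywhere on the imaginary axis. So there are disjoint symmetric sets $\Omega_j$, each of measure greater than $c$, such that $|H_{jj}|$ is bounded away from zero on $\Omega_j$.

Let $O_j\in H_\infty$ be outer, with modulus $|H_{jj}|^{-1/2}$ on $\Omega_j$ and a small positive constant elsewhere. If that constant is small enough, the functions $G_{jl}=O_jH_{jl}O_l$ satisfy

$$
\|G_{jj}\|_\infty\le1,\qquad \|G_{jj}\varphi\|^2>c,\qquad \|G_{jl}\|_\infty\le\epsilon c\quad(j\ne l).
$$

Next we choose receiver pulses of finite duration. Let $w(t)=\max\{0,1-2|t|/\vartheta\}$ and $\psi_j=w\cdot(G_{jj}\varphi)$, which is supported in $[0,\vartheta/2]$. Fix the integer $\vartheta$ so large that $g_j:=\langle G_{jj}\varphi,\psi_j\rangle\ge c$ for all $j$. Define operators from $\ell_2(\mathbb Z)$ to $L_2(\mathbb R)$ by

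$$
\Phi a=\sum_na_n\varphi(\cdot-nh),\qquad \Psi_ja=\sum_na_n\psi_j(\cdot-nh).
$$

The operator $\Phi$ is an isometry. The triangular window has the form $w(t)=\int\mathrm e^{\mathrm i\theta t}\mathrm d\mu(\theta)$ for a probability measure $\mu$. Hence

$$
\Psi_ja=\int\mathrm e^{\mathrm i\theta t}\,G_{jj}\Phi\big((\mathrm e^{-\mathrm i\theta nh}a_n)_n\big)\,\mathrm d\mu(\theta),
$$

and $\|\Psi_j\|\le1$. The matrix $T_j=\Psi_j^*G_{jj}\Phi-g_jI$ therefore has zero diagonal and norm at most $2$.

Finally we select the transmission times. In each frame, exactly $\vartheta/(2h)=rq\Theta$ of the points $nh$ lie in the first half of slot $j$. Split their indices into $q\Theta$ groups of size $r$. Lemma B.1 gives a set $\Lambda_j$, with $q\Theta$ indices per frame, such that $\|(T_j)_{\Lambda_j}\|\le\epsilon c$.

The range of $Q$ also has dimension $q\Theta$ per frame. Let $J_j:L_2(\mathbb R)\to\ell_2(\mathbb Z)$ be a partial isometry with $J_j^*J_j=Q$ that maps the part of this range in each frame onto the selected coordinates of that frame. Set

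$$
U_j=O_j\Phi J_j,\qquad V_j=g_j^{-1}J_j^*\Psi_j^*O_j .
$$

All selected translates of $\varphi$ and $\psi_j$ are supported in slot $j$, and $O_j$ is causal. This gives properties 1 and 2. Moreover,

$$
V_jH_{jj}U_j-Q=g_j^{-1}J_j^*T_jJ_j,\qquad \|V_jH_{jl}U_l\|\le\|G_{jl}\|_\infty/c,
$$

which gives property 3.

**Case (b).** For each $j$, choose $s_n=\alpha+\mathrm i\omega_n$ with $\omega_n\to\infty$ and $\inf_n|H_{jj}(s_n)|>0$. By (A.1), a sufficiently large integer $\vartheta$ gives $\|\Pi_\vartheta H_{jj}e_{s_n}\|\ge2$ for all $j$ and $n$.

Let $\varphi_{jn}$ be the real or imaginary part of $\Pi_\vartheta e_{s_n}$, chosen so that $\|\Pi_\vartheta H_{jj}\varphi_{jn}\|\ge1$. Put

$$
\psi_{jn}=\Pi_\vartheta H_{jj}\varphi_{jn}\big/\|\Pi_\vartheta H_{jj}\varphi_{jn}\|^2 .
$$

Both sequences are bounded, are supported in $[0,\vartheta]$, and converge weakly to zero. Also $\langle H_{jj}\varphi_{jn},\psi_{jn}\rangle=1$.

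Fix an orthonormal basis of $L_2(\mathbb R)$ in which each element is supported in one frame. Enumerate all pairs consisting of a hop and a basis element as $(j_i,b_i)$, $i=1,2,\dots$. To the $i$th pair assign functions $(\varphi^i,\psi^i)$, obtained by translating some $(\varphi_{j_in},\psi_{j_in})$ to slot $j_i$ of the frame of $b_i$. By weak convergence, we can choose $n$ inductively so that

$$
|\langle\varphi^{i'},\varphi^i\rangle|,\quad|\langle\psi^{i'},\psi^i\rangle|,\quad|\langle H_{j_ij_{i'}}\varphi^{i'},\psi^i\rangle|\ \le\ \epsilon\,4^{-\max\{i,i'\}}\qquad(i\ne i').
$$

In each of these three matrices, the absolute values of the off-diagonal entries sum to at most $\epsilon$.

Define $U_{j_i}b_i=\varphi^i$ and $V_{j_i}^*b_i=\psi^i$. The first two estimates show that these operators are bounded. The supports give properties 1 and 2, and the third estimate gives property 3. ∎
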